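\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\newcommand{\LTLf}{LTL$_f$\xspace}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Next}{\mathsf{X}^{!}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Tight Deterministic Time Exponents for\\
Optimal \LTLf Synthesis and Its Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal \LTLf synthesis maximises the weight of the objectives that an agent achieves when it cannot achieve them all. Existing algorithms solve games on products of the objectives' automata. We determine how much of this cost is necessary, without any complexity assumption. Fix the number $n$ of objectives, their weights, and thresholds $s<c$. We give the exact exponent $d$ of separating an optimum of at least $c$ from one of at most $s$. For automata with $m$ states over an alphabet $\Sigma$, time $O(|\Sigma|m^d)$ suffices, and no deterministic random access machine achieves $|\Sigma|^{O(1)}m^{d-\eps}$. With unit weights and integer thresholds, $d=s+1$ for max-guarantee synthesis and $d=n-c+s+1$ for max-observation synthesis. In particular, approximating the max-observation value within any factor has the same exponent as building the full product. The same exponents govern the worst-case size of strategies. For a growing number of unit-weight objectives whose automata have a large fixed size, and thresholds that are positive fractions of $n$, we prove the same lower bounds up to an arbitrarily small relative loss in the exponent.
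\end{abstract}

\section{Introduction}

An autonomous agent has to achieve its task whatever its environment does. Reactive synthesis~\cite{PR89} derives a strategy for such an agent from a temporal specification. For tasks that end, the specification is usually written in Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13}, and the strategy is obtained from a reachability game on a deterministic finite automaton (DFA)~\cite{DV15}.

A specification often consists of several objectives that are not jointly realisable. Cao, Schewe, Tang and Zhu~\cite{CSTZ26} introduced \emph{optimal} \LTLf synthesis for this case. In \emph{max-guarantee} synthesis, the agent promises a set of objectives in advance. In \emph{max-observation} synthesis, it is credited with whichever objectives hold on the execution. Their algorithms, like the multi-property algorithm of Weinhuber et al.~\cite{W26}, work on products of the objectives' DFAs, and the full product of $n$ automata with $m$ states has $m^n$ states. Cao et al.\ found max-guarantee synthesis faster on a noticeable share of their benchmarks. They attribute this to its use of smaller products, and propose on-the-fly methods as a next step.

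Earlier lower bounds leave the necessary cost open. One line of work identifies complexity classes: for optimal \LTLf synthesis~\cite{CSTZ26}, for related games on explicit graphs~\cite{KS24,B26}, and for the approximation of games of polynomial length~\cite{CFLS95}. Another line derives unconditional polynomial lower bounds from the time hierarchy theorem, for pebble games~\cite{AIK84,Ber13} and for intersections of tree automata~\cite{SW15}. These bounds concern Turing machines and lose a constant factor in the exponent. For example, the exponent in~\cite{AIK84} is about $(k-1)/4$ for $k$ pebbles.

In this paper, we determine the exponent exactly for every fixed number of objectives. We do so for both optimisation goals, all weights and all approximation gaps. The lower bounds are unconditional and hold for all deterministic algorithms on a random access machine (RAM), including symbolic and on-the-fly ones.

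What can be saved by settling for less? Consider a robot with 20 objectives of equal weight. Deciding whether it can promise 16 of them has exponent 16, whereas deciding whether it can achieve 16 on every execution has exponent 20. Suppose that we only need to tell ``at least 16'' from ``at most 8''. The exponents then fall to 9 and 13. Each of these four exponents is attained by solving games on products of just that many automata. We show that no deterministic algorithm does better.

The proof has two parts. First, we simulate $T$ steps of a RAM by a game that stores only $\log_2 T+O(\log\log T)$ bits. This sharpens the classical simulation of time by alternating space~\cite{CKS81} to leading constant one. We follow the simulation of RAMs by circuits with cycles due to Heath, Kolesnikov and Ostrovsky~\cite{HKO23} and Heath~\cite{Hea23}, from which we take single-read memory and routing by repeated partition. We give a self-contained version whose wiring can be followed by editing one address in place. Second, we distribute the stored bits over the objectives with an error-correcting code. As in refereed games~\cite{FK97}, both players report the stored data, and the objectives decide their disputes. A rule for the objectives that cannot tell who lied makes the lower bound meet the upper bound.

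We also obtain nearly tight bounds on the size of strategies, and extend the time bounds, for unit weights, to many objectives with automata of a fixed size.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\overline S=[n]\setminus S$.

\subsection{\LTLf Basics}

\LTLf formulas are built from atoms with Boolean connectives, strong next $\Next$ and until $\Until$. They have the standard semantics on finite non-empty traces~\cite{DV13}. The atoms are divided into inputs $\X$ and outputs $\Y$, and $\Sigma=2^{\X\cup\Y}$. A strategy is a function $\sigma:(2^\X)^*\to2^\Y$. With an input sequence $\mathbf X=X_0X_1\cdots$, it induces the play
\[
(X_0\cup\sigma(\epsilon))(X_1\cup\sigma(X_0))\cdots.
\]
Thus the agent moves first in each step. The number of states of a strategy is that of a smallest Moore machine computing it.

\subsection{Optimal \LTLf Synthesis}

An instance consists of formulas $\varphi_1,\dots,\varphi_n$ together with the transition tables of equivalent DFAs $\A_1,\dots,\A_n$, each with at most $m$ states. Our lower bounds therefore do not rest on the cost of translating formulas. The objectives have weights $w:[n]\to(0,1]$, and $w(S)=\sum_{i\in S}w(i)$.

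Let $\mathit{Sat}(\sigma,\mathbf X,t)$ be the set of indices of the objectives satisfied by the prefix of the play that ends at position $t$. A strategy $\sigma$ \emph{realises} $S\subseteq[n]$ if every $\mathbf X$ has a $t$ with $S\subseteq\mathit{Sat}(\sigma,\mathbf X,t)$. Its guarantee value and observed value are
\[
G(\sigma)=\max\{w(S):\sigma\text{ realises }S\},\qquad
V(\sigma)=\min_{\mathbf X}\max_t\, w(\mathit{Sat}(\sigma,\mathbf X,t)).
\]
Clearly $G(\sigma)\le V(\sigma)$. The optima over all strategies are $G^*$ and $V^*$.

These are the values computed by the product games of~\cite{CSTZ26}. One may instead let each objective choose its own prefix, which amounts to making accepting states absorbing. Accepting states are absorbing in all our hard instances, so our results hold under both readings.

\subsection{DFA Games and Running Times}

In a DFA game, the agent tries to force a DFA into a target set. Such games are determined and have positional winning strategies. They are solved in time linear in the number of transitions by the usual attractor computation.

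An \emph{algorithm} is a deterministic word RAM with the usual arithmetic and Boolean instructions and a read-only input. Its words have length logarithmic in its time bound and input size. Up to polylogarithmic factors, this model is equivalent to the logarithmic-cost RAM. The hierarchy theorem of Cook and Reckhow~\cite{CR73} therefore provides a language $H$ with the following property, where $N$ is the input length:
\begin{equation}\label{eq:H}
H\text{ is decidable in time }2^NN^{O(1)},\text{ but not in time }2^{(1-\eps)N}N^{O(1)}\text{ for any }\eps>0.
\end{equation}

\section{Approximate Optimal Synthesis}

Fix $n$, the weights $w$, and thresholds $0\le s<c\le w([n])$. Until Section~\ref{sec:small}, hidden constants may depend on these parameters.

\begin{definition}[Gap problems]
The \emph{max-guarantee gap problem} is to distinguish instances with $G^*\ge c$ from instances with $G^*\le s$. The \emph{max-observation gap problem} is the same with $V^*$ in place of $G^*$.
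\end{definition}

\begin{definition}[Guarantee exponent]
The \emph{guarantee exponent} is
\[
d_G=\max_{Y\subseteq[n]:\,w(Y)\ge c}\ \min\{|S|:S\subseteq Y,\ w(S)>s\}.
\]
\end{definition}

\begin{definition}[Observation exponent]
A set $S\subseteq[n]$ is \emph{decisive} if no $D\subseteq S$ satisfies both $w(D)\le s$ and $w(D\cup\overline S)\ge c$. The \emph{observation exponent} $d_V$ is the least size of a decisive set.
\end{definition}

Knowing which objectives of a decisive set hold on a trace rules out one side of the gap. Both exponents lie between $1$ and $n$. For unit weights and integer thresholds, $S$ fails to be decisive iff $\min(s,|S|)+n-|S|\ge c$, that is, iff $|S|\le n-c+s$. In this case
\begin{equation}\label{eq:unit}
d_G=s+1,\qquad d_V=n-c+s+1.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $n,w,s,c$ as above. Let $d=d_G$ for max-guarantee synthesis and $d=d_V$ for max-observation synthesis.
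\begin{enumerate}
\item[(a)] The gap problem can be solved in time $O(|\Sigma|m^d)$. If the optimum is at least $c$, the algorithm also returns a strategy of value greater than $s$ with at most $m^d$ states.
\item[(b)] For no $\eps>0$ can a deterministic algorithm solve the gap problem in time $|\Sigma|^{O(1)}m^{d-\eps}$. This holds even for alphabets and formulas of size $(\log m)^{O(1)}$.
\item[(c)] For infinitely many $m$, there is an instance with optimum at least $c$ in which every strategy of value greater than $s$ has $\Omega((m/\log m)^d)$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (b) and (c) are proved in Section~\ref{sec:objectives}. We prove (a).

\noindent\textbf{Max-guarantee.} Test every $S$ with $|S|\le d_G$ and $w(S)>s$ for realisability on the product of its own automata. A successful test gives a strategy of value greater than $s$. If $G^*\ge c$, some $Y$ with $w(Y)\ge c$ is realisable. It contains one of the tested sets, and that test succeeds.

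\noindent\textbf{Max-observation.} Take a decisive set $S$ of size $d_V$. Solve the game on the product of its automata, with the states whose accepting components weigh more than $s$ as the target. A winning strategy has value greater than $s$. If $V^*\ge c$, the agent can force a prefix whose set $Y$ of satisfied objectives has $w(Y)\ge c$. Then $w((Y\cap S)\cup\overline S)\ge c$, so $w(Y\cap S)>s$, and the agent wins the game.
\end{proof}

We say that a problem \emph{has exponent $d$} if it satisfies the time bounds in (a) and (b). An approximation of an optimum $v^*$ is a number in $[v^*/r,v^*]$ for factor $r$, and in $[v^*-e,v^*]$ for additive error $e$.

\begin{corollary}\label{cor:approx}
Fix $n$, the weights, and $r\ge1$.
\begin{enumerate}
\item[(i)] Computing $G^*$ or $V^*$ has exponent $n$.
\item[(ii)] Approximating $V^*$ within factor $r$ has exponent $n$.
\item[(iii)] For unit weights, approximating $G^*$ within factor $r$ has exponent $\lceil n/r\rceil$.
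\item[(iv)] For unit weights and $e\in\{0,\dots,n-1\}$, approximating either value with additive error $e$ has exponent $n-e$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, solve a constant number of games on the full product in (i) and (ii), test all sets of size at most $\lceil n/r\rceil$ in (iii), and drop $e$ objectives in (iv).

For the lower bounds, let $\mu$ be the least weight. In (i), use $c=w([n])$ and $s=c-\mu$, which give $d_G=d_V=n$. In (ii), use $s=0$ and $c=\mu$. Then $D=\emptyset$ shows that no proper subset of $[n]$ is decisive. In (iii) and (iv), apply~\eqref{eq:unit} with $c=n$ and with $s=\lceil n/r\rceil-1$ and $s=n-e-1$, respectively.
\end{proof}

The improved max-observation algorithm of~\cite{CSTZ26} runs in time linear in the size $|\A|$ of the product. By (i), no deterministic algorithm that reports the value runs in time $O(|\A|^{1-\eps})$.

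\begin{example}[Robot example]
For $n=20$ and $c=16$, equation~\eqref{eq:unit} gives $(d_G,d_V)=(16,20)$ when $s=15$, and $(9,13)$ when $s=8$. The two goals differ most for $c=1$ and $s=0$. Whether some objective can be promised is decided in linear time, while deciding whether the agent can achieve some objective on every execution has exponent $20$.
\end{example}

\section{Tape Games}\label{sec:tape}

In this section, we encode the language $H$ in games that use almost exactly $N$ bits of storage.

\begin{definition}[Tape game]
A \emph{tape game} has $\ell$ one-bit cells, initially zero, and a finite set $K$ of control states, with distinct initial and accepting states $\kappa_0$ and $\kappa_{\rm acc}$. Each control state belongs to the agent or to the environment, and points to one cell. In a move, the owner chooses a bit. A table maps the control state, this bit and the content of the cell to the next control state and the new content of the cell. The agent wins if $\kappa_{\rm acc}$ is reached.
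\end{definition}

\begin{theorem}\label{thm:tape}
Let $H$ be any language decidable in deterministic RAM time $2^NN^{O(1)}$. From a word $u$ of length $N$, one can compute in polynomial time a tape game with $\ell=N+O(\log N)$ cells and $N^{O(1)}$ control states that the agent wins iff $u\in H$.
\end{theorem}

The tape can hold one time stamp, but not a time stamp and an address together. We therefore turn the first into the second one bit at a time. The construction has four steps.

\paragraph{Step 1: Single-Read Memory.}
We rewrite the computation on $u$ as a sequence of \emph{snapshots} $z_{-1},z_0,\dots,z_{T-1}$ of $N^{O(1)}$ bits each, where $T=2^{\ell-1}$ and $\ell=N+O(\log N)$. For $0\le t<T$, they satisfy
\[
p_t=\mathit{addr}(z_{t-1}),\qquad
z_t=\begin{cases}
\mathit{next}(z_{t-1},z_{p_t})&\text{if }p_t<t,\\
\mathit{next}(z_{t-1},0)&\text{if }p_t=T+t.
\end{cases}
\]
One of the two cases always applies, and the $\ell$-bit addresses $p_t$ are \emph{pairwise distinct}. The first bit of $z_{T-1}$ is $1$ iff $u\in H$. The snapshot $z_{-1}$ and Boolean circuits for $\mathit{addr}$ and $\mathit{next}$ are computable from $u$ in polynomial time.

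To obtain this form, keep the RAM's memory in a binary trie of depth $O(N)$. A snapshot holds $u$, the registers and program counter, the time, a root pointer, a buffer for one path of the trie, and at most one newly published node. A pointer is the index of the snapshot that published the node. A null pointer stands for a subtree of zeros.

A memory access reads the nodes on its path into the buffer, one per step. It then publishes fresh copies from the leaf up to the root, changing the leaf if required. The old copies become unreachable, so no snapshot is requested twice. A step $t$ that needs no node requests $T+t$. Each instruction takes $O(N)$ steps, and the machine idles after halting.

\paragraph{Step 2: Request Lists.}
We identify $\ell$-bit strings with numbers and number their bits $1,\dots,\ell$, starting from the least significant. \emph{Request $t$} is the request for $p_t$.

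On \emph{level} $r\in\{0,\dots,\ell\}$, group the requests by the top $r$ bits of their addresses, and list each group in order of time. As the addresses are distinct, a list has at most $2^{\ell-r}$ entries. The \emph{location} of a request on level $r$ consists of these $r$ bits, followed by its rank in the list, counted from zero and written with $\ell-r$ bits. Request $t$ has location $t$ on level $0$ and location $p_t$ on level $\ell$.

On level $r<\ell$, the \emph{class} of a request is bit $\ell-r$ of its address, and its \emph{destination} is its location on level $r+1$. Its \emph{packet} is the pair of its address and destination.

For $j\le\ell-r$, a \emph{$j$-block} is a set of $2^j$ locations that agree outside their low $j$ bits. Two distinct requests of the same class in one $j$-block go to the same list on the next level. Their ranks there differ by a non-zero amount less than $2^j$. This gives the classical packing property of butterfly routing~\cite{Lei92}:
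\begin{equation}\label{eq:pack}
\text{the destinations of two such requests differ in their low $j$ bits.}
\end{equation}

\paragraph{Step 3: Circuit Construction.}
We use a circuit that may contain cycles. Its gates are constants and selectors $\mathit{sel}(g,g_0,g_1)$. We define inductively when a gate \emph{settles}. A constant settles to its value. A selector settles to $v$ if $g$ settles to some bit $b$ and $g_b$ settles to $v$. By induction on this definition, no gate settles to two values.

Every acyclic Boolean circuit can be built from these gates, and it settles once its inputs do. We implement case distinctions by selectors, so that only the condition and the chosen branch need to settle.

At every location $y\in\{0,1\}^\ell$, we place the same collection of $N^{O(1)}$ gates, which includes the bits of $y$ as constants. We write $y[j{:=}b]$ for $y$ with bit $j$ replaced by $b$, and take $y-1$ modulo $2^\ell$. The gates form the following bundles, for $0\le r<\ell$ and $e\in\{0,1\}$. Classes refer to level $r$.

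\begin{itemize}
\item \emph{Snapshots and addresses.} We set $Z(y)=\mathit{next}(Z(y-1),B_0(y))$ and $R_0(y)=\mathit{addr}(Z(y-1))$. If $y=0$, the constant $z_{-1}$ replaces $Z(y-1)$.

\item \emph{Counts.} $C_r(y)$ is a pair of counters, one for each class. It is $(0,0)$ if the low $\ell-r$ bits of $y$ are zero. Otherwise it is $C_r(y-1)$ with the counter for the class of $R_r(y-1)$ increased by one.

\item \emph{Packets.} If $R_r(y)$ has class $e$, then $P_{r,e,0}(y)=(R_r(y),y')$. Here $y'$ consists of the top $r$ bits of $y$, the bit $e$, and counter $e$ of $C_r(y)$. Otherwise $P_{r,e,0}(y)$ is a constant that means \emph{empty}.

\item \emph{Routing.} For $1\le j\le\ell-r$, a packet \emph{passes} at $y$ if its destination agrees with $y$ in bit $j$. The bundle $P_{r,e,j}(y)$ copies $P_{r,e,j-1}(y[j{:=}0])$ if this is a packet that passes. If not, it copies $P_{r,e,j-1}(y[j{:=}1])$ if that is a packet that passes. Otherwise it is empty. The bundle $R_{r+1}(y)$ is the address in $P_{r,e,\ell-r}(y)$, where $e$ is bit $\ell-r$ of $y$.

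\item \emph{Answers.} We set $B_r(y)=A_{r,e,0}(y)$, where $e$ is the class of $R_r(y)$. For $j<\ell-r$, we set $A_{r,e,j}(y)=A_{r,e,j+1}(y[j{+}1{:=}b])$, where $b$ is bit $j+1$ of the destination in $P_{r,e,j}(y)$. We set $A_{r,e,\ell-r}(y)=B_{r+1}(y)$. Finally, $B_\ell(y)$ is $Z(y)$ if $y<T$, and zero otherwise.
\end{itemize}

\paragraph{Step 4: Game Construction.}
The tape holds a location $y$. The control state holds the name of a gate within the collection, and a bit $v$. Together they represent the agent's claim that this gate at $y$ settles to $v$.

At a constant, the game checks the claim, reading a cell if necessary. It accepts if the claim is true and loops without accepting otherwise. At $\mathit{sel}(g,g_0,g_1)$, the agent chooses a bit $b$. The environment then continues either with the claim that $g$ settles to $b$, or with the claim that $g_b$ settles to $v$.

Each input of a gate at $y$ lies at $y$, at $y-1$, or at some $y[j{:=}b]$. Which of these applies, and the name of the input gate, do not depend on $y$. The game can thus update the tape in place, with $O(\ell)$ auxiliary control states per input. It begins by writing $T-1$ and claiming that the first bit of $Z$ settles to $1$. \hfill\qedsymbol

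\medskip
The following lemma shows that the cycles do not block the computation.

\begin{lemma}\label{lem:settle}
For every $t<T$, the bundle $Z(t)$ settles to $z_t$.
\end{lemma}

\begin{proof}
We use induction on $t$, with the following additional statement. If $y$ is the location of request $t$ on level $r<\ell$, then $R_r(y)$ settles to $p_t$, and $C_r(y)$ settles to the numbers of earlier requests of each class in its list.

\noindent\textbf{Requests.} Fix $t$ and proceed by induction on $r$. The bundle $R_0(t)$ settles to $p_t$, because the preceding snapshot is available. On each level, the counts for request $t$ settle correctly, because they depend only on its predecessor in the list, if there is one.

Suppose that $R_r$ and $C_r$ settle correctly at the level-$r$ locations of requests $0,\dots,t$. Call these locations \emph{filled}. They form an initial segment of each block. One of these requests \emph{matches} $(e,j,y)$ if it has class $e$, lies in the $j$-block of $y$, and has a destination that agrees with $y$ in the low $j$ bits. By~\eqref{eq:pack}, there is at most one match. We claim:
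\begin{quote}
If there is a match, $P_{r,e,j}(y)$ settles to its packet. If there is none and the block is completely filled, $P_{r,e,j}(y)$ settles to empty.
\end{quote}
For $j=0$, this follows from the definition. For $j>0$, the two sources of $P_{r,e,j}(y)$ belong to the lower and upper halves of the block. A match for either source passes iff it matches $(e,j,y)$.

If the match lies in the lower half, the first source settles to its packet, which is copied. In the remaining cases of the claim, the lower half is completely filled and contains no match for $(e,j,y)$. The first source therefore settles and is not copied. The upper half either contains the match or is completely filled. So the second source settles too, and the result is as claimed.

Let request $t$ have class $e$, location $y$ and destination $y'$. Let $y^{(j)}$ be $y$ with its low $j$ bits replaced by those of $y'$. By the claim, each $P_{r,e,j}(y^{(j)})$ settles to the packet of request $t$. As $y^{(\ell-r)}=y'$, the bundle $R_{r+1}(y')$ settles to $p_t$. This completes the induction on $r$.

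\noindent\textbf{Answers.} If $p_t<t$, then $B_\ell(p_t)$ settles to $z_{p_t}$ by the induction on $t$. Otherwise it settles to zero. All addresses and packets on the route of request $t$ settle, so the bundles $A$ and $B$ copy this value back along the route to $B_0(t)$. Hence $Z(t)$ settles to $z_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tape}]
The agent wins from a claim iff the claim is true. One direction is an induction on the definition of settling. The other is an induction on the number of moves that the agent needs to force acceptance. By Lemma~\ref{lem:settle}, and since no gate settles to two values, the initial claim is true iff $u\in H$. The game has $\ell$ cells, and its control table is computable in polynomial time.
\end{proof}

\section{From Tape Games to Objectives}\label{sec:objectives}

We now divide a tape game among $n$ objectives, so that each stores about $\ell/d$ bits. We first give the construction and then apply it to the two optimisation goals.

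\subsection{Basic Construction}

Let $\G$ be a tape game and $1\le d\le n$. For every $E\subseteq[n]$ with $|E|<d$, fix a \emph{default set} $D(E)\subseteq E$.

\paragraph{Step 1: Tape Encoding.}
Take a field $\F$ of size $q=2^h\ge\max(n,2)$ and distinct elements $\xi_1,\dots,\xi_n\in\F$. Cut the tape into $L=\lceil\ell/(dh)\rceil$ \emph{columns} of $dh$ bits, padding the last one. We read a column as the coefficients of a polynomial $x$ over $\F$ of degree less than $d$. Objective $i$ will store its \emph{share} $x(\xi_i)$ of each column. Distinct columns agree in fewer than $d$ shares.

\paragraph{Step 2: Alphabet Construction.}
An output is a triple $(\kappa,x,b)$ and an input is a pair $(x',b')$. Here $\kappa\in K$, the values $x,x'$ are columns, and $b,b'$ are bits. We encode both in binary, treating surplus valuations as duplicates, so $|\Sigma|=O(|K|)$.

A letter \emph{accesses} the column $\lambda$ that contains the cell to which $\kappa$ points. The values $x$ and $x'$ are the players' reports of this column. Apply one move of $\G$ to $\kappa$ and $x$, with the bit $b$ if the agent owns $\kappa$ and $b'$ otherwise. Call the resulting control state and column $\kappa^+$ and $x^+$. They depend only on the letter.

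\paragraph{Step 3: Automata Construction.}
The DFA $\A_i$ has an accepting sink $\top$, a rejecting sink $\bot$, and non-accepting states $(\hat\kappa,a_1,\dots,a_L)\in K\times\F^L$. It starts in $(\kappa_0,0,\dots,0)$ and applies the first rule that fits the letter.
\begin{enumerate}
\item If $\kappa\ne\hat\kappa$, go to $\bot$.
\item If $x=x'$, go to $\top$ when $\kappa^+=\kappa_{\rm acc}$. Otherwise replace $\hat\kappa$ by $\kappa^+$ and $a_\lambda$ by $x^+(\xi_i)$.
\item If $x\ne x'$, let $E=\{j:x(\xi_j)=x'(\xi_j)\}$. Go to $\top$ if $i\in D(E)$, or if $i\notin E$ and $x(\xi_i)=a_\lambda$. Otherwise go to $\bot$.
\end{enumerate}
The automaton has $m=|K|q^L+2=\Theta(|K|2^{\ell/d})$ states. Each entry of its table is computable in time polynomial in $|K|+\ell$.

\paragraph{Step 4: Formula Construction.}
We use the following propositional conditions on a letter.
\begin{itemize}
\item $\mathit{init}$ says that $\kappa=\kappa_0$, and $\mathit{col}_\lambda$ that the letter accesses column $\lambda$.
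\item $\mathit{set}_{\lambda,a}$ says that $\mathit{col}_\lambda$ holds and $x^+(\xi_i)=a$.
\item $\mathit{yes}_{\lambda,a}$ says that $\mathit{col}_\lambda$ holds and the letter takes $\A_i$ to $\top$ when $\hat\kappa=\kappa$ and $a_\lambda=a$.
\end{itemize}
Let $\mathit{ok}$ say that $x=x'$, that $\kappa^+\ne\kappa_{\rm acc}$, and that there is a next letter, which names the control state $\kappa^+$. Put $\psi_{\lambda,a}=(\mathit{ok}\wedge\neg\mathit{col}_\lambda)\Until\mathit{yes}_{\lambda,a}$ and
\[
\varphi_i=\mathit{init}\wedge\bigvee_{\lambda}\Big(\psi_{\lambda,0}\vee
\bigvee_{a\in\F}\big(\mathit{ok}\Until(\mathit{ok}\wedge\mathit{set}_{\lambda,a}\wedge\Next\psi_{\lambda,a})\big)\Big).
\]
A share is the value set at the last access to its column, or zero if there was none. Hence $\varphi_i$ is equivalent to $\A_i$. Its size is polynomial in $|K|+\ell$. \hfill\qedsymbol

\medskip
The steps that use Rule~2 simulate a play of $\G$. A player is \emph{truthful} if it reports the column that this play currently accesses with its true content. A truthful agent also names the true control state.

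\begin{lemma}\label{lem:outcomes}
The objectives have the following properties, where $E$ ranges over sets of size less than $d$.
\begin{enumerate}
\item[(i)] If the agent wins $\G$, it can force a prefix whose set of satisfied objectives is $[n]$ or of the form $D(E)\cup\overline E$.
\item[(ii)] Against a truthful environment, the set of satisfied objectives is always empty or of the form $D(E)$, unless the agent stays truthful until the simulated play accepts. If the agent does not win $\G$, a truthful environment can prevent this acceptance.
\end{enumerate}
\end{lemma}

\begin{proof}
All automata use the same rule in each step and enter their sinks together. Suppose that one player is truthful. By induction on the steps before the sinks are entered, each automaton holds the true control state and its shares of the true columns.

For (i), the agent is truthful and follows its winning strategy. Rule~1 never applies. If the reports always agree, all automata eventually accept. Otherwise Rule~3 applies with $x$ the true column. All $i\notin E$ then accept, as do exactly those $i\in E$ that lie in $D(E)$.

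For (ii), consider the agent's first untruthful step. If the control state is wrong, all automata reject. Otherwise Rule~3 applies with $x'$ the true column. For $i\notin E$ we have $x(\xi_i)\ne x'(\xi_i)=a_\lambda$, so exactly the automata in $D(E)$ accept. If the agent does not win $\G$, the environment chooses its bits by a strategy that avoids $\kappa_{\rm acc}$. Against any fixed $\sigma$, this behaviour defines an input sequence.
\end{proof}

\subsection{Max-Guarantee Synthesis}

Let $d=d_G$, and let $Y$ attain the maximum in its definition. Then $w(Y)\ge c$, and every subset of $Y$ with fewer than $d$ elements weighs at most $s$. Choose $D(E)=E$, and replace the objectives outside $Y$ by \emph{false}.

If the agent wins $\G$, then Lemma~\ref{lem:outcomes}(i) shows that it realises $Y$, so $G^*\ge c$. The outcomes in Lemma~\ref{lem:outcomes}(ii) are now empty or of the form $E\cap Y$, and weigh at most $s$. If the agent does not win $\G$, we therefore have $G^*\le V^*\le s$.

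\subsection{Max-Observation Synthesis}

Let $d=d_V$. No set $E$ with $|E|<d$ is decisive, so we can choose $D(E)\subseteq E$ with
\[
w(D(E))\le s\qquad\text{and}\qquad w(D(E)\cup\overline E)\ge c.
\]
By Lemma~\ref{lem:outcomes}, we have $V^*\ge c$ if the agent wins $\G$, and $V^*\le s$ otherwise.

\subsection{Running Time and Strategy Size}

The remaining arguments are the same for both goals.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that an algorithm solves the gap problem in time $|\Sigma|^{O(1)}m^{d-\eps}$, where we may assume $\eps<1$. Given $u$ of length $N$, build the tape game of Theorem~\ref{thm:tape} for the language in~\eqref{eq:H}. The corresponding instance has $m=2^{N/d}N^{O(1)}$. Its alphabet and formulas have size $N^{O(1)}=(\log m)^{O(1)}$.

Run the algorithm on this instance, computing each word of its input on demand in time $N^{O(1)}$. This decides whether $u\in H$ in time $2^{(1-\eps/d)N}N^{O(1)}$, contradicting~\eqref{eq:H}.
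\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take the tape game in which the environment writes $\ell$ bits of its choice, after which the game visits all cells in order without changing them, and accepts. It has $2\ell+1$ control states, and the agent wins it. The resulting instance has optimum at least $c$ and $m=\Theta(\ell\,2^{\ell/d})$.

By Lemma~\ref{lem:outcomes}(ii), a strategy of value greater than $s$ is truthful against every truthful environment. Suppose that two different tapes leave it in the same state after the writing phase. Continue both plays with a truthful environment and $b'=0$. The inputs agree until the first column in which the tapes differ is accessed. The agent reports first, so it gives the same report of this column in both plays. One of these reports is false, a contradiction. The strategy thus has at least $2^\ell=\Omega((m/\log m)^d)$ states.
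\end{proof}

\section{Many Small Objectives}\label{sec:small}

Specifications often have many conjuncts with small automata. We therefore now fix $m$ and let $n$ grow. The objectives have unit weights and are given as DFAs. We return to formulas at the end of the section.

Fix rationals $0<\beta<\alpha\le1$ and put $\gamma=1-\alpha+\beta$. The algorithms of Theorem~\ref{thm:main}(a) separate an optimum of at least $\alpha n$ from one of at most $\beta n$. They take time $n^{O(1)}|\Sigma|m^{\gamma n+1}$ for max-observation and $n^{O(1)}|\Sigma|2^nm^{\beta n+1}$ for max-guarantee. Since $2^n=m^{n/\log_2m}$, the next theorem shows that both exponents become optimal as $m$ grows.

\begin{theorem}\label{thm:small}
Let $\eps>0$. For every sufficiently large fixed $m$, the following hold for $n$ unit-weight objectives given by DFAs with at most $m$ states.
\begin{enumerate}
\item[(a)] No deterministic algorithm separates $V^*\ge\alpha n$ from $V^*\le\beta n$ in time $|\Sigma|^{O(1)}m^{(\gamma-\eps)n}$.
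\item[(b)] No deterministic algorithm separates $G^*\ge\alpha n$ from $G^*\le\beta n$ in time $|\Sigma|^{O(1)}m^{(\beta-\eps)n}$.
\end{enumerate}
\end{theorem}

An automaton can no longer store the control state or compute the set $E$. We replace the former by a share, and let the players announce the latter. We start from the tape game of Theorem~\ref{thm:tape}, for large $N$, and assume $\eps<\gamma$.

\paragraph{Step 1: Code Construction.}
Fix an integer $h$ with $4/h<\min(\beta,\eps)$, and a field $\F$ of size $q=2^h$. Put
\[
L=\lfloor\log_qm\rfloor-4,\qquad
n=\Big\lceil\frac{\ell}{hL(\gamma-4/h)}\Big\rceil,\qquad
\eta=\lceil n/h\rceil,
\]
\[
f=\lfloor(1-\alpha)n\rfloor,\qquad s=\lfloor\beta n\rfloor-2\eta,\qquad k=f+s-\eta.
\]
Then $n=\Theta(N)$. For large $N$, we have $s\ge0$ and $k\ge(\gamma-4/h)n$. The tape therefore fits into $L$ columns from $\F^k$.

For each $j\le n$, there are $n$ linear forms on $\F^j$ such that any two distinct vectors agree under fewer than $j+\eta$ of them. This is the Gilbert--Varshamov argument. For independent uniform forms, the expected number of non-zero vectors on which at least $j+\eta$ forms vanish is less than $q^j2^nq^{-j-\eta}\le1$. As in~\cite{PR11}, we find suitable forms by conditional expectations. We fix them one at a time, trying $q^j$ candidates and summing over $q^j$ vectors. This takes time $q^{2n}n^{O(1)}$.

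Let $M_1,\dots,M_n$ be such forms for $j=k$, and $J_1,\dots,J_n$ such forms for $j=\eta$.

\paragraph{Step 2: Protocol Construction.}
In each step, each player announces an element of $\F$, read as a bit when required. One move of the tape game proceeds as follows.

In $k$ steps, the agent and the environment report the entries of the accessed column, giving vectors $x$ and $x'$. If $x=x'$, the owner of the control state announces its bit, and the move is made. If $x\ne x'$, the protocol ends with $n$ further steps. In the $i$-th of these, both players say whether $M_i(x)=M_i(x')$. We call $i$ \emph{tied} if both say yes.

The \emph{protocol state} records the control state, the position within the move, the agent's report of the entry that contains the accessed cell, whether the reports have differed, and the number of ties so far. There are $n^{O(1)}\le q^\eta$ protocol states, so we identify them with distinct vectors in $\F^\eta$. The agent also announces the current protocol state in each step. Thus $|\Sigma|=n^{O(1)}$, and each letter determines a next protocol state.

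\paragraph{Step 3: Automata Construction.}
The automaton $\A_i$ stores $J_i$ of the expected protocol state. It goes to $\bot$ if the announced state has a different image, and otherwise acts on the announced state.

It also stores the share under $M_i$ of each column, and two sums in which it accumulates $M_i(x)$ and $M_i(x')$. When a move is made, it updates the accessed share by linearity and clears the sums. It goes to $\top$ if the move reaches $\kappa_{\rm acc}$. If $x\ne x'$, it enters a sink in the $i$-th of the final steps:
\begin{enumerate}
\item If $M_i(x)\ne M_i(x')$, it accepts iff $M_i(x)$ is its stored share.
\item If $M_i(x)=M_i(x')$ and $i$ is not tied, it accepts iff the agent said yes.
\item If $M_i(x)=M_i(x')$ and $i$ is tied, it accepts iff $i$ is among the first $s$ ties.
\end{enumerate}
This needs $q^{L+3}+2\le m$ states. \hfill\qedsymbol

\begin{proof}[Proof of Theorem~\ref{thm:small}]
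Suppose that the protocol states are announced correctly and that one player is truthful, including in its final answers. Then the stored shares are correct, and Rules~1 and~2 decide for that player. If $x\ne x'$, every tie $i$ satisfies $M_i(x)=M_i(x')$, so there are fewer than $k+\eta=f+s$ ties.

\noindent\textbf{Completeness.} If the agent wins the tape game, it follows its winning strategy truthfully. Every automaton eventually enters a sink. Only ties after the first $s$ can reject. Hence $V^*\ge n-f\ge\alpha n$.

\noindent\textbf{Soundness.} Otherwise, the environment is truthful and avoids $\kappa_{\rm acc}$. While the protocol states are announced correctly, at most $s$ automata accept. At the first wrong announcement, all but at most $2\eta$ of the undecided automata reject. Hence $V^*\le s+2\eta\le\beta n$.

\noindent\textbf{Running time.} We have $m<q^{L+5}$. Constructing the instance and running an algorithm as in (a) would therefore decide $H$ in time $2^{\theta\ell}N^{O(1)}$, where
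\[
\theta=\frac{\max\{2,\ (L+5)(\gamma-\eps)\}}{L(\gamma-4/h)}.
\]
Since $4/h<\eps$, we have $\theta<1$ for all sufficiently large $m$. This contradicts~\eqref{eq:H}.

For (b), use the instances constructed for $\alpha=1$, where $\gamma=\beta$ and $f=0$. They satisfy $G^*=n$ if the agent wins the tape game, and $G^*\le V^*\le\beta n$ otherwise.
\end{proof}

These objectives can also be written in \LTLf. Give each $i$ fresh output variables in which the agent must name the current state of $\A_i$. Before acceptance, a wrong name leads to $\bot$. This changes neither the number of states nor the optima. The objective now says that the first name is the initial state, and that consecutive names follow the transition table until a transition enters $\top$. This formula has size $n^{O(1)}$. Theorem~\ref{thm:small} thus holds for \LTLf objectives that have $m$-state DFAs, with the total formula size in place of $|\Sigma|$. In particular, for each constant factor there is an $m$ for which deterministic approximation of either value within that factor needs time exponential in $n$.

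\section{Conclusions}

We have determined the deterministic time exponent of every gap problem for optimal \LTLf synthesis with a fixed number of weighted objectives. It is the number of automata that a simple product algorithm has to combine at once. This makes precise when max-guarantee synthesis is cheaper than max-observation synthesis, and it shows that on-the-fly methods cannot lower the worst-case exponent. The bounds concern the worst case and leave room for such methods on structured specifications.

Two questions remain open. The first is whether the bounds for many objectives persist when the formulas, and not only their automata, have constant size. The second concerns randomised algorithms, for which an analogue of Theorem~\ref{thm:small} would separate BPP from EXPTIME.

\end{document}
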